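# Locally Robust GMM Without First Step Rate Conditions, for Almost Every Gaussian Log Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic normality theorem of Chernozhukov, Escanciano, Ichimura, and Newey (2016) for locally robust GMM requires a first step that converges at a polynomial rate, typically faster than $n^{-1/4}$. This paper removes that requirement outside a null set of distributions. Let $\Pi$ be any prior under which the log density is, up to a constant, a uniformly convergent Gaussian series, however rough. We replace each cross-fitted moment function by its posterior mean given the training sample and the observation at which it is evaluated. The moments must be locally robust along paths, smooth in the parameter of interest, and square integrable on average over $\Pi$. Under the usual identification and rank conditions we then obtain the original normal limit, with consistent standard errors, at $\Pi$-almost every fixed distribution. We assume no convergence rate, no second order remainder bound, and no continuity of the moment functions in the first step. The result covers cases where no first step estimator converges at any polynomial rate. The estimator depends on $\Pi$ and some distributions are exceptional. We prove that neither feature can be avoided.

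**Keywords:** Local robustness, cross-fitting, Gaussian process, Doob's theorem, GMM.

**JEL classification:** C11; C13; C14.

## 1 Introduction

Treatment effects, payoffs in games, and welfare gains are often defined by moment conditions that contain an unknown function. Chernozhukov, Escanciano, Ichimura, and Newey (2016, CEIN henceforth) make such moments locally robust by adding an adjustment term. Their Theorem 19 shows that cross-fitted GMM based on these moments behaves as if the unknown function were known, provided it is estimated fast enough.

This paper obtains the same conclusion, at almost every distribution, from pathwise local robustness and no rate condition. "Almost every" refers to a law $\Pi$ with Gaussian log density that the researcher chooses. Any continuous Gaussian process on a compact set of any dimension may be used. The conclusion is frequentist: there is a set of $\Pi$-probability one such that, for each fixed distribution in it, the estimator is asymptotically normal in repeated samples.

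The result reaches well below known smoothness thresholds. Root-$n$ estimation of the average density over a Hölder ball requires smoothness of at least $\dim(z)/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). A Brownian log density in three dimensions is rougher than that and is covered here. So is a law under which the density cannot be estimated at any polynomial rate. Moments that are discontinuous in the first step are also allowed, such as those for the gain from optimal treatment assignment, with no margin condition.

The guarantee is not uniform, and it does not say whether a given distribution is exceptional. We show that no estimator works at every distribution, or even almost everywhere for all Gaussian laws at once. Countably many laws can be handled by one estimator. That estimator can also be made to agree with the CEIN estimator on a given smoothness class, so that the original guarantee is kept there.

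Much earlier work weakens the rate condition. Chernozhukov et al. (2018, 2022) use products of rates, and Newey and Robins (2018) use separate samples for different first steps. Higher order corrections are developed by Robins et al. (2008), Mackey, Syrgkanis, and Zadik (2018), Bonhomme et al. (2026), and Zhang, Liu, and Zhang (2026). Gu et al. (2026) separate approximation error from stochastic error. These results retain polynomial rate or smoothness conditions. Ritov and Bickel (1990) showed that a finite variance bound does not in general ensure estimability at any polynomial rate.

The almost everywhere formulation goes back to the consistency theorem of Doob (1949). The closest result we know is in Ritov, Bickel, Gamst, and Kleijn (2014). They obtain root-$n$ consistency of the posterior with prior probability one, assuming that a uniformly root-$n$ consistent estimator exists. We make no such assumption and we obtain the normal limit. Semiparametric Bernstein–von Mises theorems and posterior corrections, as in Castillo and Rousseau (2015), Ray and van der Vaart (2020), Breunig, Liu, and Yu (2025), and Yiu et al. (2025), hold at specified distributions under contraction rate or remainder conditions. Our priors are those of Leonard (1978) and Lenk (1988). The proof uses the inequality of Brascamp and Lieb (1976). It follows a posterior variance through time, as in the stochastic localization of Eldan (2013), and sums squared linearization errors over scales, as in Dorronsoro (1985).

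The contributions are the almost everywhere normality result, Theorem 7, and the bias bound behind it, Theorem 5. To our knowledge both are new.

Section 2 constructs the estimator. Section 3 states the conditions on the moments and gives examples. Section 4 bounds the bias. Section 5 gives the asymptotic theory and Section 6 shows its limits. Proofs are in the Appendix.

## 2 Constructing the Moment Functions

Let $z_1,\dots,z_n$ be i.i.d. random vectors with distribution $F_0$. Let $g(z,\beta,\gamma)$ be an $r\times1$ vector of moment functions, with parameter $\beta\in B$ and first step $\gamma$. Write $\gamma(F)$ for the true first step when the distribution is $F$. It includes any functions that appear only in the adjustment term.

Partition the observations into a fixed number $L\ge2$ of groups $I_\ell$, with $n-|I_\ell|\ge cn$ for some $c>0$. CEIN evaluate $g(z_i,\beta,\hat\gamma_{-\ell})$ for $i\in I_\ell$, where $\hat\gamma_{-\ell}$ uses the other groups. With $\gamma_0=\gamma(F_0)$, their Theorem 19 assumes that for some $\zeta>1$,

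$$
\begin{gathered}
\int|g(z,\beta_0,\hat\gamma_{-\ell})-g(z,\beta_0,\gamma_0)|^2dF_0\xrightarrow{p}0,\\
\Big|\int g(z,\beta_0,\hat\gamma_{-\ell})dF_0\Big|\le C\|\hat\gamma_{-\ell}-\gamma_0\|^\zeta,\qquad \sqrt n\,\|\hat\gamma_{-\ell}-\gamma_0\|^\zeta\xrightarrow{p}0.
\end{gathered}\tag{2.1}
$$

None of these three conditions is assumed in Theorem 7. We begin instead with a law on distributions.

ASSUMPTION 1: *$\nu$ is a probability distribution, $e_1,e_2,\dots$ are bounded measurable functions of $z$, and $\xi_1,\xi_2,\dots$ are independent standard normal variables. The series $f=\sum_j\xi_je_j$ converges uniformly with probability one. $\Pi$ is the law of*

$$
F(dz)=p(z)\nu(dz),\qquad p=p_F=e^{f}\Big/\int e^{f}d\nu .
$$

Every centered Gaussian process with continuous paths on a compact set has such an expansion. A mean function can be absorbed into $\nu$, and $z$ may have discrete components.

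For a training sample $z_1,\dots,z_t$ define

$$
\hat g_t(z,\beta)=\frac{\int g(z,\beta,\gamma(F))\,p_F(z)\prod_{i\le t}p_F(z_i)\,\Pi(dF)}{\int p_F(z)\prod_{i\le t}p_F(z_i)\,\Pi(dF)} .\tag{2.2}
$$

This averages the moment function over posterior draws of $F$, weighting each draw by its density at $z$. Replacing the posterior by a point mass would give back the plug-in moment function of CEIN.

Let $N_\ell$ be the largest power of two not exceeding $n-|I_\ell|$. Let $\hat g_{-\ell}$ be (2.2) computed from the first $N_\ell$ observations outside $I_\ell$. For a positive semi-definite $\hat W$ the estimator is

$$
\hat\beta=\arg\min_{\beta\in B}\tilde g(\beta)'\hat W\tilde g(\beta),\qquad 
\tilde g(\beta)=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\hat g_{-\ell}(z_i,\beta).
$$

We treat the posterior integrals as exactly computed.

## 3 Pathwise Local Robustness and Examples

It is convenient to regard the moments as functions of $\beta$. Write

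$$
g_F(z)=g(z,\cdot,\gamma(F)),\qquad \mu(F)=\int g_F(z)F(dz).
$$

ASSUMPTION 2: *$B$ is compact and convex with nonempty interior. There is a separable Hilbert space $\mathcal H$ with norm $\|\cdot\|$, continuously embedded in $C^1(B,\mathbb R^r)$, such that $(z,F)\mapsto g_F(z)\in\mathcal H$ is measurable and*

$$
\sigma=\int\!\!\int\|g_F(z)\|^2F(dz)\Pi(dF)<\infty .
$$

For moments affine in $\beta$, take $\mathcal H$ to be the affine functions. Otherwise one can take a Sobolev space of order above $1+\dim(\beta)/2$. This asks for more smoothness in $\beta$ than CEIN do, but for no continuity in $\gamma$.

ASSUMPTION 3: *For each $j$ and $\Pi$-almost every $F$, the path $F_\tau(dz)\propto e^{\tau e_j(z)}F(dz)$ satisfies, for all real $\tau$,*

$$
\mu(F_\tau)-\mu(F)=\int_0^\tau \operatorname{Cov}_{F_s}\big(g_{F_s}(z),e_j(z)\big)\,ds .\tag{3.1}
$$

A change in $F$ affects $\mu(F)$ through the distribution of $z$ and through the first step. The integrand in (3.1) is the first effect alone. Thus Assumption 3 is the zero pathwise derivative condition in Definition 1 of CEIN, in integrated form and imposed at each $\beta$.

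Here are three examples.

*Average density.* For $\beta_0=\int p_{F_0}^2d\nu$, let

$$
g=2p(z)-\int p^2d\nu-\beta .\tag{3.2}
$$

*Regression and choice probability first steps.* Let $y$ be a bounded vector and $\gamma_1(x)=E_F[y|x]$. Suppose $v\mapsto m(z,\cdot,v)\in\mathcal H$ is continuously differentiable on a neighborhood of the convex hull of the support of $y$. Suppose the norms of $m$ and its derivative $m_v$ are bounded there by a function in $L_2(\nu)$. Let

$$
g=m(z,\beta,\gamma_1(x))+E_F[m_v(z,\beta,\gamma_1(x))|x]\{y-\gamma_1(x)\}.\tag{3.3}
$$

The moments for static games in Section 8.1 of CEIN have this form.

*Gain from optimal assignment.* Let $y$ be bounded and $d$ a binary treatment. Let $\gamma_1(d,x)=E_F[y|d,x]$, $\Delta(x)=\gamma_1(1,x)-\gamma_1(0,x)$, and $\pi(x)=E_F[d|x]$. Suppose the propensity score $\pi_\nu$ under $\nu$ satisfies $\int\{\pi_\nu(1-\pi_\nu)\}^{-1}d\nu<\infty$. For $\beta_0=E[\max\{\Delta(x),0\}]$, let

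$$
g=1\{\Delta(x)>0\}\Big[\Delta(x)+\Big(\frac d{\pi(x)}-\frac{1-d}{1-\pi(x)}\Big)\{y-\gamma_1(d,x)\}\Big]-\beta .\tag{3.4}
$$

PROPOSITION 1: *Under the conditions just given, the moment functions (3.2), (3.3), and (3.4) satisfy Assumptions 2 and 3 for every $\Pi$ satisfying Assumption 1.*

## 4 Small Bias of the Averaged Moments

In this Section $F$ is drawn from $\Pi$ and then $z_0,z_1,z_2,\dots$ are i.i.d. from $F$. The extra observation $z_0$ serves as an evaluation point. Let $E$ denote expectation under this joint law. Let $E_t$, $\operatorname{Var}_t$, and $\operatorname{Cov}_t$ condition on $z_1,\dots,z_t$. With $\bar p_t(z)=E_t[p(z)]$, equation (2.2) reads $\hat g_t(z)=E_t[g_F(z)p(z)]/\bar p_t(z)$. Define

$$
R_t=\int(g_F-\hat g_t)\,dF,\qquad 
\varepsilon_t^2=\int\|g_F-\hat g_t\|^2dF,\qquad 
\delta_t=\big\|\bar p_t\,E_t[1/p]-1\big\|_{L_\infty(\nu)} .
$$

The first two are the bias, up to sign, and the mean square error of the moment function. The third measures the dispersion of the posterior. Martingale convergence disposes of the last two.

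LEMMA 2: *If Assumptions 1 and 2 are satisfied then $E[\varepsilon_t^2]\to0$, and with probability one $\varepsilon_t\to0$ and $\delta_t\to0$.*

To control the bias, fix $t\ge1$ and the first $t$ observations. Say that a real function $A$ of $\xi=(\xi_1,\xi_2,\dots)$ *has gradient* $\psi(z,\xi)$ if the following hold:

- $E_t[A^2]$ and $E_t\int\psi^2dF$ are finite.
- For each $j$, $A$ is locally absolutely continuous on almost every line parallel to the $j$th axis, with derivative $\partial_jA=\operatorname{Cov}_F(\psi,e_j)$.

LEMMA 3: *If Assumption 1 is satisfied and $A$ has gradient $\psi$ then*

$$
\text{i) }\operatorname{Var}_t(A)\le\frac1tE_t\int\psi^2dF,\qquad 
\text{ii) }E_t[\partial_jA]=\operatorname{Cov}_t\Big(A,\ \xi_j+t\int e_jdF\Big).
$$

The weight $p_F(z)$ in (2.2) centers the bias exactly, because

$$
E_N[R_N]=\int\{E_N[g_Fp]-\hat g_N\bar p_N\}\,d\nu=0 .\tag{4.1}
$$

By local robustness, each coordinate of $R_N$ has the corresponding coordinate of $g_F-\hat g_N$ as its gradient. Lemma 3 therefore gives

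$$
E\|R_N\|^2\le E[\varepsilon_N^2]/N .\tag{4.2}
$$

The usual bound on the bias is the square of the first step error. On average over $\Pi$, it is at most that error times $N^{-1/2}$, so consistency suffices.

Inequality (4.2) does not give convergence at any fixed distribution, since $E[\varepsilon_N^2]$ may go to zero too slowly for a Borel–Cantelli argument. For that we bound the amount of posterior variance that one more observation can remove.

LEMMA 4: *Suppose that Assumptions 1–3 are satisfied. Fix $N\ge1$ and let $V_t=E_t\|R_N-E_tR_N\|^2$. Then for $t\ge N$, with probability one,*

$$
V_t-E_t[V_{t+1}]\le\frac{1}{(t+1)^2}\int\|\hat g_t-\hat g_N\|^2\bar p_t\,d\nu+\frac{\delta_t}{t}V_t .
$$

The right side involves increments of the martingale $\hat g_t(z_0)$. Squared increments are summable however slowly the martingale converges. This leads to the small bias property we need.

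THEOREM 5: *If Assumptions 1–3 are satisfied then with probability one*

$$
\sum_{k=0}^\infty 2^k\|R_{2^k}\|^2<\infty .
$$

*In particular $\sqrt N\,\|R_N\|\to0$ along powers of two.*

## 5 Asymptotic Theory

We now return to i.i.d. data from a fixed $F_0$. All convergence statements in this Section refer to that sampling distribution.

LEMMA 6: *If Assumptions 1–3 are satisfied then there is a Borel set $\mathcal F$ with $\Pi(\mathcal F)=1$ such that, for every $F_0\in\mathcal F$,*

$$
\sqrt n\,\Big\|\tilde g-\frac1n\sum_{i=1}^ng_{F_0}(z_i)\Big\|\xrightarrow{p}0,\qquad 
\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\|\hat g_{-\ell}(z_i)-g_{F_0}(z_i)\|^2\xrightarrow{p}0 .
$$

For (3.2) and (3.4), Lemma 6 already shows that the root of $\tilde g$ is asymptotically normal. For the general case let

$$
\mu_0(\beta)=\int g(z,\beta,\gamma_0)dF_0,\qquad g_i=g(z_i,\beta_0,\gamma_0),\qquad G_i=\partial g(z_i,\beta_0,\gamma_0)/\partial\beta,
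$$

and let $G$ and $\Omega$ be the means of $G_i$ and $g_ig_i'$ under $F_0$. Define

$$
\hat G=\frac{\partial\tilde g(\hat\beta)}{\partial\beta},\qquad 
\hat\Omega=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\hat g_{-\ell}(z_i,\hat\beta)\hat g_{-\ell}(z_i,\hat\beta)',
$$

$$
\hat V=(\hat G'\hat W\hat G)^{-1}\hat G'\hat W\hat\Omega\hat W\hat G(\hat G'\hat W\hat G)^{-1}.
$$

THEOREM 7: *Suppose that Assumptions 1–3 are satisfied and that $F_0$ belongs to the set $\mathcal F$ of Lemma 6, which has $\Pi$-probability one. Suppose that $\hat W\xrightarrow{p}W$ and that $\mu_0(\beta)'W\mu_0(\beta)$ has a unique minimizer $\beta_0$, interior to $B$. Then $\hat\beta\xrightarrow{p}\beta_0$, and the following hold.*

*i) If $\mu_0(\beta_0)=0$ and $G'WG$ is nonsingular then*

$$
\sqrt n(\hat\beta-\beta_0)=-(G'WG)^{-1}G'W\frac1{\sqrt n}\sum_{i=1}^ng_i+o_p(1)\xrightarrow{d}N(0,V),
$$

*where $V=(G'WG)^{-1}G'W\Omega WG(G'WG)^{-1}$. Also $\hat V\xrightarrow{p}V$.*

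*ii) Suppose $\hat W=W$, $\mathcal H$ is continuously embedded in $C^2(B,\mathbb R^r)$, and the Hessian $H$ of $\mu_0'W\mu_0/2$ at $\beta_0$ is nonsingular. Then, whether or not $\mu_0(\beta_0)=0$,*

$$
\sqrt n(\hat\beta-\beta_0)=-H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{G'Wg_i+G_i'W\mu_0(\beta_0)\}+o_p(1),
$$

*where the summands have mean zero and finite variance.*

Part i) is the conclusion of Theorems 19 and 20 of CEIN, obtained without (2.1). Part ii) is needed because overidentifying restrictions typically fail at almost every $F_0$ unless they are built into $\Pi$. Its expansion is the one Hall and Inoue (2003) give for misspecified GMM without a first step.

The set $\mathcal F$ also has probability one under every law that is absolutely continuous with respect to $\Pi$. By the Cameron–Martin theorem, this includes the laws obtained by adding any unknown function $\sum_ja_je_j$ with $\sum_ja_j^2<\infty$ to $f$.

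An arbitrary machine learning first step can also be used, with the posterior supplying only a bias correction. A logarithmic rate, on average over $\Pi$, is then enough.

COROLLARY 8: *Suppose that Assumptions 1–3 are satisfied. Let $\hat\gamma_N$ be any estimator based on $N$ observations and $\check g_N(z)=g(z,\cdot,\hat\gamma_N)$. Let $a_N=E\int\|\check g_N-g_F\|^2dF$ under the joint law of Section 4. If $\sum_ka_{2^k}<\infty$, then Lemma 6 and Theorem 7 hold, for some set $\mathcal F$ of probability one, with $\hat g_N$ replaced by*

$$
\check g_N(z)+E_N\Big[\int(g_F-\check g_N)\,dF\Big].
$$

The summability condition holds when $a_N\le C\{\log(2N)\}^{-1-c}$ for some $c>0$.

The new guarantee can be added to the original one. The selection device in the next result is that of Dembo and Peres (1994).

COROLLARY 9: *Let $\Pi_1,\Pi_2,\dots$ each satisfy Assumptions 1–3, with estimators $\hat\beta^{(k)}$ and sets $\mathcal F_k$ as in Theorem 7. Let $\mathcal M$ be a countable union of weakly closed sets of distributions and let $\hat\beta^{(0)}$ be any estimator. There is a data-based index $\hat k$ such that:*

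*i) for every $F_0\in\mathcal M$, $\Pr(\hat k=0)\to1$;*

*ii) for every $j$ and $\Pi_j$-almost every $F_0\notin\mathcal M$, there is $k\ge1$ with $F_0\in\mathcal F_k$ and $\Pr(\hat k=k)\to1$.*

Take $\hat\beta^{(0)}$ to be the CEIN estimator and $\mathcal M$ a class on which their theorem applies, such as a countable union of Hölder balls of densities on a cube. Then $\hat\beta^{(\hat k)}$ satisfies their theorem everywhere on $\mathcal M$ and Theorem 7 almost everywhere off $\mathcal M$. This is an existence result, and we do not offer a practical rule for $\hat k$.

## 6 Limits of the Results

One example shows both that Theorem 7 goes beyond all polynomial rate conditions on the first step and that its qualifications are needed. The construction follows the idea of Bickel and Ritov (1988) and Ritov and Bickel (1990).

Let $\nu$ be uniform on $[0,1)$ and $\beta(F)=\int p^2d\nu$. Let $\eta_1,\eta_2,\dots$ be independent, with $\eta_k$ a step function taking independent standard normal values on the $2^k$ dyadic intervals of length $2^{-k}$. For a sequence $\omega$ of zeros and ones, let $\Pi_\omega$ be the law generated by

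$$
f=\sum_{k\ge1}\omega_kk^{-2}\eta_k .
$$

Since $E\|\eta_k\|_\infty\le C\sqrt k$, Assumption 1 holds. By Proposition 1 and Lemma 6, for each $\omega$ there is an estimator of $\beta(F)$ that is root-$n$ asymptotically normal at $\Pi_\omega$-almost every $F$.

THEOREM 10: *Let $\kappa>0$.*

*i) Suppose $\omega_k=1$ for all $k$. For any density estimator $\hat p_n$, the set of $F$ at which $\|\hat p_n-p\|_{L_2(\nu)}=O_p(n^{-\kappa})$ is $\Pi_\omega$-null.*

*ii) Let $\bar\Pi$ be the mixture of the $\Pi_\omega$ over independent fair coin tosses $\omega_k$. No estimator satisfies $\hat\beta_n-\beta(F)=O_p(n^{-\kappa})$ at $\bar\Pi$-almost every $F$.*

The plug-in version of (3.2) has bias $-\|\hat p-p\|_{L_2(\nu)}^2$. By part i), condition (2.1) therefore fails almost everywhere in this example, for every first step and every choice of norm.

Part ii) shows that the Gaussian law in Theorem 7 cannot be replaced by an arbitrary prior. It also shows that no single estimator works almost everywhere for all the Gaussian laws $\Pi_\omega$. In particular, "almost every" cannot be replaced by "every."

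## 7 APPENDIX

We use the following facts throughout. By Fernique's theorem, $E[e^{c\|f\|_\infty}]<\infty$ for all $c$. Also $e^{-2\|f\|_\infty}\le p\le e^{2\|f\|_\infty}$. Hence the posterior density of $\xi$ with respect to its prior has moments of all orders, and each $\bar p_t$ is bounded and bounded away from zero.

**Proof of Proposition 1:** In each case $\int\|g_F\|^2dF\le Ce^{C\|f\|_\infty}$. For (3.4) this uses $\pi\ge e^{-2\|f\|_\infty}\pi_\nu$ and the same bound for $1-\pi$. Assumption 2 follows.

Let a dot denote differentiation along the path in Assumption 3, and let $S_\tau=e_j-\int e_jdF_\tau$. Then $\dot p_\tau=S_\tau p_\tau$, and $\dot\gamma_{1\tau}$ is the conditional mean of $(y-\gamma_{1\tau})S_\tau$ given the regressors. In the three cases $\mu(F_\tau)=\int m_\tau p_\tau d\nu$, where $m_\tau$ is respectively

$$
p_\tau-\beta,\qquad m(z,\cdot,\gamma_{1\tau}(x)),\qquad \max\{\Delta_\tau(x),0\}-\beta .
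$$

For each $z$ these are locally absolutely continuous in $\tau$. For almost every $\tau$ their derivatives are $S_\tau p_\tau$, $m_v\dot\gamma_{1\tau}$, and $1\{\Delta_\tau>0\}\dot\Delta_\tau$. In each case, using iterated expectations for the last two,

$$
\int\dot m_\tau\,dF_\tau=\int(g_{F_\tau}-m_\tau)S_\tau\,dF_\tau .
$$

On bounded intervals of $\tau$, the derivative $(\dot m_\tau+m_\tau S_\tau)p_\tau$ of $m_\tau p_\tau$ is dominated by a $\nu$-integrable function. Integrating it and applying Fubini's theorem gives (3.1). *Q.E.D.*

**Proof of Lemma 2:** We use the martingale convergence theorem for an integrable random element $X$ of a separable Banach space. Its conditional expectations along an increasing sequence of sigma fields converge almost surely to $X$ when $X$ is measurable with respect to their join (Diestel and Uhl, 1977, Chapter V).

By the strong law, $F$ is almost surely a measurable function of $z_1,z_2,\dots$. By Bayes' rule,

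$$
M_t:=\hat g_t(z_0)=E[g_F(z_0)\mid z_0,z_1,\dots,z_t].
$$

Thus $M_t\to g_F(z_0)$ almost surely. By Doob's maximal inequality,

$$
Z:=\sup_t\|M_t-g_F(z_0)\|^2\quad\text{satisfies}\quad E[Z]\le9\sigma .\tag{7.1}
$$

Now $\varepsilon_t^2=E[\|M_t-g_F(z_0)\|^2\mid\xi,z_1,z_2,\dots]$. Dominated convergence, conditional and unconditional, gives both claims about $\varepsilon_t$.

The functions $p$ and $1/p$ are integrable random elements of the closed subalgebra of $L_\infty(\nu)$ generated by $1,e_1,e_2,\dots$, which is separable. The map from a density in this space to its distribution is continuous and one-to-one, so its inverse is Borel by the Lusin–Souslin theorem. Hence $p$ and $1/p$ are measurable functions of $F$. It follows that $\bar p_t\to p$ and $E_t[1/p]\to1/p$ in $L_\infty(\nu)$ almost surely, so $\delta_t\to0$. *Q.E.D.*

**Proof of Lemma 3:** Given $\xi_{>J}=(\xi_{J+1},\xi_{J+2},\dots)$, the posterior density of $(\xi_1,\dots,\xi_J)$ is proportional to $e^{-U}$, where

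$$
U=\frac12\sum_{j\le J}\xi_j^2-\sum_{i\le t}f(z_i)+t\log\int e^fd\nu .
$$

Its Hessian is $I+t\Sigma$, where $\Sigma$ is the variance matrix of $(e_1,\dots,e_J)$ under $F$.

Theorem 4.1 of Brascamp and Lieb (1976) states that, under a probability density proportional to $e^{-U}$ with $U\in C^2$ and positive definite Hessian,

$$
\operatorname{Var}(A)\le E[\nabla A'(\nabla^2U)^{-1}\nabla A]
$$

for continuously differentiable $A$ of finite variance. For almost every $\xi_{>J}$, our $A$ is absolutely continuous on almost all coordinate lines, and $A$ and $\nabla A$ are square integrable against $e^{-U}$. By cutting off and mollifying, $A$ is a limit of smooth compactly supported functions in the corresponding weighted Sobolev norm. Since $(\nabla^2U)^{-1}\le I$, the inequality extends to $A$.

The Cauchy–Schwarz inequality gives $a'\nabla A\le(a'\Sigma a)^{1/2}(\int\psi^2dF)^{1/2}$ for all $a\in\mathbb R^J$. Therefore

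$$
\nabla A'(I+t\Sigma)^{-1}\nabla A=\sup_a\{2a'\nabla A-a'a-t\,a'\Sigma a\}\le\frac1t\int\psi^2dF .
$$

It follows that

$$
\operatorname{Var}_t(A)\le\frac1tE_t\int\psi^2dF+\operatorname{Var}_t\big(E_t[A\mid\xi_{>J}]\big).
$$

The tail sigma field of $\xi$ is trivial under the prior, and hence under the posterior. By reverse martingale convergence the last term vanishes as $J\to\infty$. This proves i).

For ii), take $J\ge j$ and put $\tilde A=A-E_tA$. On almost every line parallel to the $j$th axis, $\tilde Ae^{-U}$ is locally absolutely continuous, and both it and its derivative are integrable. The derivative therefore integrates to zero, so $E_t[\partial_jA]=E_t[\tilde A\,\partial_jU]$. Finally,

$$
\partial_jU=\xi_j+t\int e_jdF-\sum_{i\le t}e_j(z_i),
$$

and the last sum is constant given the data. *Q.E.D.*

**Proof of Lemma 4:** It suffices to prove the inequality for each coordinate in an orthonormal basis of $\mathcal H$ and then sum. So take $g_F$ to be scalar, fix the first $t$ observations, and write $R=R_N$.

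Almost surely $\hat g_N\in L_2(\nu)$, so $\int\hat g_NdF$ is smooth along coordinate lines with derivatives $\operatorname{Cov}_F(\hat g_N,e_j)$. By Assumption 3 and (7.1), $R$ has gradient $g_F-\hat g_N$.

Let $\langle a,b\rangle=\int ab\,\bar p_td\nu$, with norm $|\cdot|_t$. Define

$$
u(z)=\frac{\operatorname{Cov}_t(R,p(z))}{\bar p_t(z)},\qquad w=\hat g_t-\hat g_N-E_tR,\qquad h=w-(t+1)u .
$$

We have $\langle u,1\rangle=0$ and $\langle\hat g_t-\hat g_N,1\rangle=E_tR$. Hence $\langle h,1\rangle=0$ and $|w|_t\le|\hat g_t-\hat g_N|_t$. By Bayes' rule $E_{t+1}R=E_tR+u(z_{t+1})$, and $z_{t+1}$ has predictive density $\bar p_t$. Therefore

$$
V_t-E_t[V_{t+1}]=|u|_t^2 .\tag{7.2}
$$

*Step 1: a nonnegative covariance.* Since $\partial_jR=\int(g_F-\hat g_N-R)e_j\,p\,d\nu$, we have $E_t[\partial_jR]=\langle w-u,e_j\rangle$. Also $\operatorname{Cov}_t(R,\int e_jdF)=\langle u,e_j\rangle$. Lemma 3 ii) then gives

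$$
\operatorname{Cov}_t(R,\xi_j)=\langle h,e_j\rangle .
$$

Because $\langle h,1\rangle=0$,

$$
\langle h,\log p\rangle=\langle h,f\rangle=\sum_j\langle h,e_j\rangle\xi_j .
$$

This Gaussian series converges almost surely under the prior. It therefore converges in fourth mean under the prior, and so in mean square under the posterior. Consequently

$$
\operatorname{Cov}_t(R,\langle h,\log p\rangle)=\sum_j\langle h,e_j\rangle^2\ge0 .\tag{7.3}
$$

*Step 2: replacing $\log p$ by $p/\bar p_t$.* Let $A=\langle h,\log p\rangle-\int hp\,d\nu$. Then

$$
\partial_jA=\int h(\bar p_t-p)\Big(e_j-\int e_jdF\Big)d\nu ,
$$

so $A$ has gradient $h(\bar p_t/p-1)$. By Lemma 3 i),

$$
t\operatorname{Var}_t(A)\le\int h^2E_t\Big[\frac{(\bar p_t-p)^2}{p}\Big]d\nu=\int h^2\bar p_t\{\bar p_tE_t[1/p]-1\}\,d\nu\le\delta_t|h|_t^2 .
$$

Put $\rho=(\delta_tV_t/t)^{1/2}$. Since $\operatorname{Cov}_t(R,\int hp\,d\nu)=\langle h,u\rangle$, inequality (7.3) gives

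$$
\langle h,u\rangle\ge-\operatorname{Cov}_t(R,A)\ge-\rho|h|_t .
$$

*Step 3: completing the square.* From $w=h+(t+1)u$,

$$
|w|_t^2\ge|h|_t^2-2(t+1)\rho|h|_t+(t+1)^2|u|_t^2\ge(t+1)^2(|u|_t^2-\rho^2).
$$

Together with (7.2) and $|w|_t\le|\hat g_t-\hat g_N|_t$, this is the conclusion. *Q.E.D.*

**Proof of Theorem 5:** Let $\sigma_t=E\|M_t\|^2$, which is nondecreasing and at most $\sigma$. By orthogonality of martingale increments,

$$
D_{N,t}:=\int\|\hat g_t-\hat g_N\|^2\bar p_td\nu\quad\text{has mean}\quad E\|M_t-M_N\|^2=\sigma_t-\sigma_N .
$$

Fix $t_0\ge1$ and let $T=\inf\{t\ge t_0:\delta_t>1/4\}$. Fix $N\ge t_0$ and let $V_t$ be as in Lemma 4. For $t\ge1$ we have $\sqrt{t+1}\,\{1-1/(4t)\}\ge\sqrt t$. So on $\{T>t\}$ with $t\ge N$, Lemma 4 gives

$$
\sqrt t\,V_t\le E_t[\sqrt{t+1}\,V_{t+1}]+(t+1)^{-3/2}D_{N,t}.
$$

Multiply by $1\{T>t\}$, take expectations, and sum over $N\le t<t_1$. With $T_1=\min\{T,t_1\}$,

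$$
\sqrt N\,E[V_N1\{T>N\}]\le E[\sqrt{T_1}\,V_{T_1}1\{T>N\}]+\sum_{t\ge N}(t+1)^{-3/2}(\sigma_t-\sigma_N).
$$

By Lemma 3 i) and (7.1), $tV_t\le E_t[Z]$ for every $t\ge N$. The first term on the right is therefore at most $E[T_1^{-1/2}Z\,1\{T>N\}]$. As $t_1\to\infty$ this converges to $E[T^{-1/2}Z\,1\{N<T<\infty\}]$.

Since $\sum_{t\ge j}(t+1)^{-3/2}\le2j^{-1/2}$, the second term is at most $2\sum_{j>N}j^{-1/2}(\sigma_j-\sigma_{j-1})$. Also $V_N=E_N\|R_N\|^2$ by (4.1). Multiplying by $\sqrt N$ gives

$$
E[N\|R_N\|^21\{T>N\}]\le E\big[\sqrt{N/T}\,Z\,1\{N<T<\infty\}\big]+2\sum_{j>N}\sqrt{N/j}\,(\sigma_j-\sigma_{j-1}).
$$

For any $x$, the sum of $\sqrt N$ over powers of two below $x$ is at most $4\sqrt x$. Summing over powers of two $N\ge t_0$,

$$
E\Big[1\{T=\infty\}\sum_{N=2^k\ge t_0}N\|R_N\|^2\Big]\le4E[Z]+8\sigma\le44\sigma .
$$

The series thus converges almost surely on $\{T=\infty\}$. By Lemma 2, the probability of that event tends to one as $t_0\to\infty$. *Q.E.D.*

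**Proof of Lemma 6:** By Lemma 2, Theorem 5, and Fubini's theorem, there is a Borel set $\mathcal F$ of probability one with the following property. Under i.i.d. sampling from any $F_0\in\mathcal F$, almost surely along powers of two,

$$
\varepsilon_N\to0,\qquad\sqrt N\,\|R_N\|\to0 .\tag{7.4}
$$

The training sample for group $\ell$ has the same distribution as the first $N_\ell$ observations, and $N_\ell\ge cn/2$. So the corresponding quantities $\varepsilon_{-\ell}$ and $R_{-\ell}$ satisfy $\varepsilon_{-\ell}\xrightarrow{p}0$ and $\sqrt n\|R_{-\ell}\|\xrightarrow{p}0$.

Given that training sample, the terms $\hat g_{-\ell}(z_i)-g_{F_0}(z_i)$ for $i\in I_\ell$ are i.i.d., with mean $-R_{-\ell}$ and expected squared norm $\varepsilon_{-\ell}^2$. Their sum divided by $\sqrt n$ has conditional expected squared norm at most $n\|R_{-\ell}\|^2+\varepsilon_{-\ell}^2$. Both conclusions follow from the conditional Markov inequality and summation over the $L$ groups. *Q.E.D.*

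**Proof of Theorem 7:** Shrinking $\mathcal F$ by a null set, we may assume $\int\|g_{F_0}\|^2dF_0<\infty$. Lemma 6 then gives $\|\tilde g-\mu_0\|=O_p(n^{-1/2})$. Hence $\tilde g$ and its Jacobian $\tilde G$ converge uniformly on $B$ at that rate. Uniform convergence of the objective, compactness, and uniqueness of the minimizer give $\hat\beta\xrightarrow{p}\beta_0$. With probability approaching one, $\hat G'\hat W\tilde g(\hat\beta)=0$.

For i), write $\tilde g(\hat\beta)=\tilde g(\beta_0)+\bar G(\hat\beta-\beta_0)$, where $\bar G$ is the average of $\tilde G$ over the segment joining $\beta_0$ and $\hat\beta$. Both $\hat G$ and $\bar G$ converge in probability to $G$. By Lemma 6, $\sqrt n\,\tilde g(\beta_0)=n^{-1/2}\sum_ig_i+o_p(1)$. Solving the first order condition gives the expansion, and the central limit theorem gives the limit.

By the embedding of $\mathcal H$ in $C^1$,

$$
|\hat g_{-\ell}(z_i,\hat\beta)-g_i|\le C\|\hat g_{-\ell}(z_i)-g_{F_0}(z_i)\|+C|\hat\beta-\beta_0|\,\|g_{F_0}(z_i)\| .
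$$

The sample mean square of the right side is $o_p(1)$ by Lemma 6. Thus $\hat\Omega\xrightarrow{p}\Omega$ and $\hat V\xrightarrow{p}V$.

For ii), the population first order condition is $G'W\mu_0(\beta_0)=0$, so the summands have mean zero. Applying Lemma 6 to the value and the derivative of $\tilde g$ at $\beta_0$ gives

$$
\tilde G(\beta_0)'W\tilde g(\beta_0)=\frac1n\sum_{i=1}^n\{G'Wg_i+G_i'W\mu_0(\beta_0)\}+o_p(n^{-1/2}).
$$

By the embedding in $C^2$, the derivative of $\tilde G'W\tilde g$ converges in probability to $H$, uniformly on the segment joining $\beta_0$ and $\hat\beta$. Expanding the first order condition completes the proof. *Q.E.D.*

**Proof of Corollary 8:** Let $A_N=\int(g_F-\check g_N)dF$. For the corrected moment function, $R_N$ becomes $A_N-E_NA_N$. The coordinates of $A_N$ have those of $g_F-\check g_N$ as gradients, so Lemma 3 i) gives $NE\|R_N\|^2\le a_N$. By Jensen's inequality $E\|E_NA_N\|^2\le a_N$, so $E[\varepsilon_N^2]\le4a_N$. Both bounds are summable over powers of two. This gives (7.4), which is the only property of $\hat g_N$ used in the proofs of Lemma 6 and Theorem 7. *Q.E.D.*

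**Proof of Corollary 9:** The space of distributions with the weak topology is Polish. By inner regularity, each of the disjoint Borel sets $\mathcal F_k\setminus(\mathcal M\cup\bigcup_{j<k}\mathcal F_j)$ contains a countable union of compact sets with the same measure under $\sum_j2^{-j}\Pi_j$. Give these compact sets the label $k$, and give the closed sets that make up $\mathcal M$ the label $0$. List all the sets as $C_1,C_2,\dots$. Sets with different labels are disjoint. Their union contains $\mathcal M$ and has probability one under each $\Pi_j$.

The weak topology is metrized by $\varrho(F,F')=\sum_j2^{-j}|\int b_jdF-\int b_jdF'|$, for suitable continuous functions with $|b_j|\le1$. The empirical distribution $\hat F_n$ satisfies $E\varrho(\hat F_n,F_0)\le n^{-1/2}$.

Let $\hat k$ be the label of the first listed set within distance $n^{-1/4}$ of $\hat F_n$, and $0$ if there is none. If $C_s$ is the first set containing $F_0$, then $F_0$ is at positive distance from $C_1,\dots,C_{s-1}$. Hence $C_s$ is selected with probability approaching one. *Q.E.D.*

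**Proof of Theorem 10:** Take $\omega$ constant for i) and random for ii). Let

$$
k=\lceil4\log_2n\rceil,\qquad K=2^k\ge n^4,\qquad a=k^{-2},\qquad \eta=\eta_k .
$$

Let $p^0$ and $p^1$ be the densities obtained by setting $\omega_k$ to $0$ and $1$, with distributions $F^0$ and $F^1$. Then $\eta$ is independent of $p^0$, and

$$
p^1=p^0e^{a\eta-a^2/2}/Y,\qquad Y=\int p^0e^{a\eta-a^2/2}d\nu .
$$

Both densities lie between $e^{-2S}$ and $e^{2S}$, where $S=\sum_jj^{-2}\|\eta_j\|_\infty$ is finite almost surely.

Given $p^0$, the variable $Y$ has mean one and variance at most $C\|p^0\|_\infty/K$. Thus $Y=1+O_p(n^{-2})$. In the same way,

$$
\int(p^0)^2e^{2a\eta-a^2}d\nu=e^{a^2}\beta(F^0)+O_p(n^{-2}).
$$

Since $\beta(F^0)\ge1$, it follows that

$$
\beta(F^1)-\beta(F^0)\ge a^2+O_p(n^{-2}).\tag{7.5}
$$

Let $P_n$ be the law of $(p^0,\eta,z_1,\dots,z_n)$ when the data are drawn from $p^1$. Define a second law $Q_n$ as follows. The density $p^0$ has the same law and the data are drawn from $p^0$. Given both, the values of $\eta$ are independent normal with variance one, and the mean on each interval is $a$ times the number of observations in it.

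When the observations fall in distinct intervals, comparing densities gives $dQ_n/dP_n=Y^n$. Under $P_n$, the conditional probability that two observations share an interval is at most $n^2e^{2S}/K$. Also $Y^n\xrightarrow{p}1$. Hence $dQ_n/dP_n\xrightarrow{p}1$ under $P_n$, and the total variation distance between $P_n$ and $Q_n$ tends to zero.

For i), let $\hat l=\log\max\{\hat p_n,1/\log n\}$. Project $\hat l-\log p^1$ on the mean zero functions that are constant on the $K$ intervals. Under $Q_n$, given $p^0$ and the data, the squared norm of this projection is $a^2/K$ times a noncentral chi-squared variable with $K-1$ degrees of freedom. Thus $\|\hat l-\log p^1\|_{L_2(\nu)}\ge a/2$ with probability approaching one under $Q_n$, and so under $P_n$.

When $p^1\ge1/\log n$ we have $|\hat l-\log p^1|\le(\log n)|\hat p_n-p^1|$. Therefore

$$
P_n\big(\|\hat p_n-p^1\|_{L_2(\nu)}<a/(2\log n)\big)\to0 .
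$$

The threshold is of order $(\log n)^{-3}$. If the set in i) had positive probability, Fatou's lemma would contradict this limit.

For ii), suppose such an estimator exists. By dominated convergence, $|\hat\beta_n-\beta(F)|\le a^2/4$ with joint probability approaching one. The same is then true conditional on either value of the fair coin $\omega_k$.

Conditioning on $\omega_k=0$ gives $Q_n(|\hat\beta_n-\beta(F^0)|\le a^2/4)\to1$, and hence the same limit under $P_n$. Conditioning on $\omega_k=1$ gives $P_n(|\hat\beta_n-\beta(F^1)|\le a^2/4)\to1$. Together these contradict (7.5). *Q.E.D.*
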